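\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exact localisation length and topological phase transitions
of multichannel Majorana wires in classes D and DIII}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve at zero energy, for every number $N$ of channels, a family of 1D Dirac
equations with Gaussian white noise in the Bogoliubov-de Gennes classes D and DIII.
The disorder is non-isotropic, with variances depending on $3N$ parameters, and the
averaged mass is $\mu$ times a diagonal matrix tied to these variances.
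The inverse localisation length, signed by the $\mathbb{Z}_2$ index, is a logarithmic
derivative of a ratio of two matrix integrals. We prove that it is a strictly positive
multiple of an explicit polynomial of degree $N$ in $\mu$. The wire therefore has exactly
$N$ equally spaced topological transitions, although the chiral symmetry of the random
mass model is broken.
For an isotropic class D model we obtain the whole phase diagram: the $N$ transitions
merge when the symmetry-breaking backscattering becomes as strong as the mass disorder.
Below this threshold, and inside the range of masses spanned by the transitions, the
localisation length is exponentially large in $N$. Its crossover to the chiral limit is
given by a Painlev\'e~III function.
\end{abstract}

A disordered superconducting wire without spin rotation symmetry belongs to class D or
DIII \cite{AZ} and may carry Majorana modes at its ends \cite{Kit}. Two questions
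decide the fate of these modes: for which parameters is the wire topological, and
over which length $\xi$ do the modes decay? In the chiral classes, both are answered by
the Dorokhov-Mello-Pereyra-Kumar (DMPK) method \cite{Bee,BMSA}, which gives $N$
equally spaced transitions for $N$ channels. Rieder, Brouwer and Adagideli found this
reentrant sequence in a $p$-wave wire by using its approximate chiral symmetry, and
treated the breaking of this symmetry numerically \cite{RBA}.

Classes D and DIII themselves have resisted. Their DMPK equation is always critical
\cite{BFGM,LSS}, whereas generic wires are localised \cite{MDH}. Gruzberg, Read and
Vishveshwara explained why: for disorder which is invariant under all channel rotations,
the term which produces localisation is a cumulant of order $N$, and a Gaussian model
loses it when $N>2$ \cite{GRV}. A Gaussian model with an averaged mass breaks this
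invariance, but then the transmission eigenvalues obey no closed equation.
The localised phases have been described through the $\sigma$-model \cite{ABK} and by
topological arguments \cite{MFM}, and class D with $N=2$ reduces to the products of
$2\times2$ matrices solved in \cite{CLTT}. We know of no exact solution for general $N$.
Since the index is only a parity, transitions may annihilate in pairs \cite{FHAB}, and it
is not clear how many of them survive.

Grabsch and Texier \cite{GT} discovered that the chiral Dirac equation with random mass
satisfies detailed balance, at imaginary energy, for a particular \emph{non-isotropic}
disorder. They asked for an extension to classes D and DIII. We give one here, at zero
energy. In class D, the reflection matrix $r\in\mathrm{O}(N)$ of our model has the
stationary distribution
\begin{equation}\label{eq:intro}
 F(r)=\det\Big(\cosh\frac h2+\sinh\frac h2\;r\Big)^{\mu-\frac{N-1}2}
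      \det\Big(\cosh\frac h2-\sinh\frac h2\;r\Big)^{-\mu-\frac{N-1}2},
\end{equation}
where the diagonal matrix $h$ encodes the disorder. The localisation length follows by
comparing the integrals of $F$ over the two components $\det r=\pm1$.
Exact results have recently been obtained for the isotropic multichannel Schr\"odinger
equation \cite{FLD,Gra}, which has no topological transition. In \cite{Gra} the
Lyapunov exponents also appear as logarithmic derivatives of ratios of integrals.

We first define the model and its $\mathbb{Z}_2$ index, and derive the stationary
distribution and the localisation length. We then locate all the transitions
(Theorem~\ref{th:main}) and study the isotropic class D wire
(Theorems~\ref{th:iso} and \ref{th:thick}). Finally, the same method gives the full
Lyapunov spectrum of the non-isotropic model of \cite{GT} (Theorem~\ref{th:chiral}).
The longer proofs are in the supplementary material, which follows the references.

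\section{The model}

Let $\F=\mathbb{R}$ ($\beta=1$) or $\F=\mathbb{C}$ ($\beta=2$). Consider the
antisymmetric operator
\begin{equation}\label{eq:Q}
 \mathcal{Q}=\sigma_1\big(\partial_x-X(x)\big),\qquad
 X=\begin{pmatrix}M&B_+\\B_-&-M^{T}\end{pmatrix},\qquad B_\pm^{T}=-B_\pm ,
\end{equation}
with $N\times N$ blocks over $\F$. The Hamiltonian is $\mathcal{H}=-\mathrm{i}\mathcal{Q}$
for $\beta=1$ (class D) and
$\mathcal{H}=\big(\begin{smallmatrix}0&\mathcal{Q}\\\mathcal{Q}^\dagger&0\end{smallmatrix}\big)$
for $\beta=2$ (class DIII). The matrix $M$ is the mass, and $B_\pm$ break the chiral
symmetry $\sigma_3\mathcal{Q}\sigma_3=-\mathcal{Q}$.
The matrices $X$ form the Lie algebra $\mathfrak{g}$ of
$\mathsf{G}=\mathrm{SO}_0(N,N)$ or $\mathrm{SO}(2N,\mathbb{C})$. We denote by $\mathsf{K}$
the subgroup of unitary elements of $\mathsf G$ and set
\[
 \ip XY=\tfrac12\operatorname{Re}\tr(XY),\qquad \rho=\tfrac{\beta}{2}(N-1).
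\]

Rows and columns are labelled $1,\dots,N,-1,\dots,-N$. For $h\in\mathbb{R}^N$ we write
$\hat h=\diag(h,-h)$. The model depends on $\mu\in\mathbb{R}$ and on $3N$
\emph{positive} numbers $g_a,m_a,h_a$, extended by $g_{-a}=g_a$, $m_{-a}=-m_a$ and
$h_{-a}=-h_a$. We put $G=\diag(g_1,\dots,g_N)$. Let $W$ and $W'$ be independent white
noises in the Hermitian and anti-Hermitian parts of $\mathfrak{g}$, each with weight
$\exp[-\frac14\int\D x\tr W^\dagger W]$. Then
\begin{equation}\label{eq:X}
 X_{ij}(x)=\mu\,m_i\,\delta_{ij}+\sqrt{p_{ij}}\;W_{ij}(x)+\sqrt{q_{ij}}\;W'_{ij}(x),
\end{equation}
\begin{equation}\label{eq:pq}
 p_{ij}=\frac{g_i+g_j}2-\frac{m_i-m_j}2\tanh\frac{h_i-h_j}2,\qquad
 q_{ij}=\frac{m_i-m_j}2\coth\frac{h_i-h_j}2-\frac{g_i+g_j}2 .
\end{equation}
The entries with $j=-i$ vanish. If $h_i=h_j$ we require $m_i=m_j$, and
$q_{ij}=q_{ji}=q_{-i,-j}$ is arbitrary. We call the parameters \emph{admissible} when
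$p_{ij},q_{ij}\geq0$ for $j\neq-i$. Here are three examples.

(a) For $m_a=g_a$, $h_a=L+\ln g_a>0$ and $q_{ab}=0$, one has $p_{ab}=2g_ag_b/(g_a+g_b)$.
The mass has exactly the law considered in \cite{GT}, and $B_\pm\to0$ as $L\to\infty$.

(b) For $m_a=g_a=e^{2h_a}$ with distinct $h_a$, one has $p_{ab}=q_{ab}=\sqrt{g_ag_b}$,
and all the variances fixed by \eqref{eq:pq} are strictly positive. Thus the admissible
set contains an open subset of $\mathbb{R}^{3N}$.

(c) By the \emph{isotropic class D wire} we mean
\begin{equation}\label{eq:iso}
 M=m_0\mathbf{1}_N+\sqrt g\,W_s+\sqrt{q_0}\,W_0,\qquad B_\pm=\pm\sqrt p\,W_1+\sqrt q\,W_2,
\end{equation}
where $g>0$, $p,q,q_0\geq0$ and $p+q>0$. The four real $N\times N$ noises are
independent, with weight $\exp[-\frac12\int\D x\tr W^TW]$; $W_s$ is symmetric and the
others are antisymmetric. The variances $g,p$ describe backscattering and $q,q_0$ forward
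scattering. When $p<g$, this is the model \eqref{eq:X} with $g_a=g$, $m_a=m$, $h_a=h$ and
\begin{equation}\label{eq:dict}
 m=\sqrt{(g-p)(g+q)},\qquad \tanh h=\sqrt{\frac{g-p}{g+q}},\qquad \mu=\frac{m_0}m .
\end{equation}

\section{Transfer matrix and $\mathbb{Z}_2$ index}

The zero energy transfer matrix solves the Stratonovich equation $\partial_xT=XT$, with
$T(0)=\mathbf{1}$. Write $T=k\,e^{\hat y}k'$ with $k,k'\in\mathsf{K}$ and
$y_1\geq\dots\geq y_{N-1}\geq|y_N|$. As stressed in \cite{GRV}, the sign of $y_N$ is
meaningful. We shall compute
\begin{equation}
 \gamma=\lim_{x\to\infty}\frac{y_N(x)}x,\qquad \xi=\frac1{|\gamma|}.
\end{equation}

Let $\Lag$ be the manifold of $N$-dimensional subspaces $V\subset\F^{2N}$ on which the
form $u^T\sigma_1v$ vanishes. It has two components $\Lag_\pm$, the $\mathsf{K}$-orbits of
$V_\pm=\mathrm{span}(e_1,\dots,e_{N-1},e_{\pm N})$. They are distinguished by the parity of
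$\dim(V\cap V_+)$. Let $\D V$ be the $\mathsf{K}$-invariant probability measure on each
component. The volume dilation
\[
 J(T,V)=\det\big(T^\dagger T|_V\big)^{1/2}
 \quad\text{obeys}\quad J(T'T,V)=J(T',TV)\,J(T,V).
\]

For $V\in\Lag_\pm$, let $\pi_\pm(V)$ be the normalised Pl\"ucker coordinate of $V$ along
$V_\pm$. The coordinate along $V_\mp$ vanishes, and $e^{\hat y}$ multiplies all the
remaining ones by at most $e^{y_1+\dots+y_{N-1}-|y_N|}$. Hence
\[
 \ln|\pi_\pm(k'V)|\leq\ln J(T,V)-(y_1+\dots+y_{N-1}\pm y_N)\leq0 .
\]
In particular $y_1+\dots+y_{N-1}\pm y_N=\max_{\Lag_\pm}\ln J(T,\cdot)$ is subadditive. By
Kingman's theorem it grows at a deterministic rate $\Gamma_\pm$, almost surely and in
mean. Moreover $\ln|\pi_\pm|$ is integrable, $\pi_\pm$ being analytic and nonzero.
So, if $V$ is independent of $T$ and has a bounded density on $\Lag_\pm$,
\begin{equation}\label{eq:Gam}
 \Gamma_\pm=\lim_{x\to\infty}\frac1x\,\E\ln J(T(x),V),\qquad
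 \gamma=\frac{\Gamma_+-\Gamma_-}2 .
\end{equation}

The sign of $\gamma$ is the topological index. Indeed, let $\gamma\neq0$. By Oseledets'
theorem, the initial data of the solutions which are square integrable on $\mathbb{R}_+$
form the space
$\lim_{x\to\infty}k'(x)^{-1}\mathrm{span}(e_{-1},\dots,e_{-(N-1)},e_{\mp N})$, where
$\pm=\sign\gamma$. Impose the boundary condition $\psi(0)\in V_+$. The number of
normalisable solutions of $\mathcal{Q}\psi=0$ is then even if $\gamma>0$ and odd if
$\gamma<0$. Each solution is a Majorana mode in class D, and a Kramers pair of them in
class DIII.

\section{Random process and stationary distribution}

Each $Y\in\mathfrak{g}$ defines a vector field on $\Lag$, denoted by the same letter.
Expand \eqref{eq:X} as $X=\mu\hat m+\sum_kX_k\,\eta_k(x)$, with independent standard white
noises $\eta_k$. The process $V(x)=T(x)V$ has generator $\frac12\sum_kX_k^2+\mu\hat m$.
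We show that it is reversible with respect to $F\,\D V$, where
\begin{equation}\label{eq:F}
 F(V)=J(\Lambda,V)^{\mu-\rho}\,J(\Lambda^{-1},V)^{-\mu-\rho},\qquad\Lambda=e^{\hat h/2}.
\end{equation}

Let $P_V$ be the orthogonal projector on $V$ and $S_V=2P_V-\mathbf{1}\in\mathfrak{g}$. Then
$\partial_t\ln J(e^{tY},V)|_{t=0}=\ip Y{S_V}$. We also need the oblique reflections
\[
 S^\pm=\Lambda^{\mp1}\,S_{\Lambda^{\pm1}V}\,\Lambda^{\pm1}=2P^\pm-\mathbf{1},
\]
where $P^+$ and $P^-$ are both projectors with range $V$. The tangent space of $\Lag$
at $V$ consists of the antisymmetric forms on $V$, so the map $V\mapsto TV$ has Jacobian
$J(T,V)^{-2\rho}$. It follows that the divergence of $Y$ with respect to $F\,\D V$ is
\[
 \ip Y\Xi,\qquad\text{where}\quad\Xi=(\mu-\rho)S^+-(\mu+\rho)S^- .
\]

Introduce the covariance operator $\Sigma Y=\sum_k\ip{X_k}Y X_k$. It multiplies the
entries of a Hermitian element by $p_{ij}$, and those of an anti-Hermitian element by
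$-q_{ij}$. For Hermitian $Y$ and $\theta=(h_i-h_j)/2$, the matrix
$\Lambda^{\mp1}Y\Lambda^{\pm1}$ has entries $e^{\mp\theta}Y_{ij}$. Its Hermitian part is
$\cosh\theta\,Y_{ij}$ and its anti-Hermitian part is $\mp\sinh\theta\,Y_{ij}$. Now
\eqref{eq:pq} says precisely that
\[
 p_{ij}\cosh\theta\pm q_{ij}\sinh\theta
 =\Big(\frac{g_i+g_j}2\pm\frac{m_i-m_j}2\Big)e^{\mp\theta}.
\]
With $\check g=\diag(G,G)$, we obtain
\begin{equation}\label{eq:key}
 \Sigma S^\pm=\tfrac12\{\check g,S^\pm\}\pm\tfrac12[\hat m,S^\pm].
\end{equation}
The reflections $S^\pm$ act as $+1$ on $V$ and as $-1$ on $\F^{2N}/V$. Hence
$(\Sigma S^\pm)v=\pm\hat mv$ modulo $V$, for all $v\in V$. The elements
$\frac12\Sigma\Xi$ and $\mu\hat m$ therefore define the same tangent vector at $V$. The
generator equals $\frac12\sum_k(X_k+\ip{X_k}\Xi)X_k=-\frac12\sum_kX_k^*X_k$, with
adjoints taken in $L^2(F\,\D V)$. This proves reversibility.

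For $\beta=1$, let $\psi_\pm$ be the components of $\psi$ along the eigenspaces of
$\sigma_1$, i.e.\ the right and left movers. Then $V=\{\psi_+=r\psi_-\}$ with
$r\in\mathrm{O}(N)$, the components $\Lag_\pm$ are $\det r=\pm1$, and
$J(e^{\hat h},V)=\det(\cosh h+\sinh h\;r)$. Thus \eqref{eq:F} is \eqref{eq:intro}.

\section{Localisation length at $\varepsilon=0$}

The change of variable $V\to e^{\hat h''}V$ shows that
\begin{equation}\label{eq:Z}
 \int_{\Lag_\pm}\!\D V\,J(e^{\hat h'},V)^{\mu-\rho}J(e^{-\hat h''},V)^{-\mu-\rho}
 =Z_\pm(h'+h''),\qquad
 Z_\pm(h)=\int_{\Lag_\pm}\!\D V\,J(e^{\hat h},V)^{\mu-\rho}.
\end{equation}
In particular $Z_\pm(h)$ normalises $F$ on $\Lag_\pm$. Let $\E_\pm$ be the corresponding
average, and $u_\pm=\ip{\hat m}{S^\pm}$.

In \eqref{eq:Gam} we may replace $T$ by $\Lambda T$, and
$\partial_x\ln J(\Lambda T,V)=\ip X{S^+}$, with $S^+$ taken at $V(x)$. We add the It\^o
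correction and integrate it by parts:
\[
 \Gamma_\pm=\E_\pm\Big[\mu u_++\tfrac12\sum_kX_k\ip{X_k}{S^+}\Big]
 =\E_\pm\Big[\mu u_+-\tfrac12\ip\Xi{\Sigma S^+}\Big].
\]
From $P^\pm P^\mp=P^\mp$ we get $\{S^+,S^-\}=2$ and $[S^+,S^-]=2(S^--S^+)$. Then
\eqref{eq:key} gives $\ip{S^+}{\Sigma S^+}=\tr G$ and
$\ip{S^-}{\Sigma S^+}=\tr G+u_--u_+$. Writing $\partial_a=\partial/\partial h_a$, we find
\[
 \Gamma_\pm=\rho\tr G+\tfrac12\,\E_\pm\big[(\mu-\rho)u_++(\mu+\rho)u_-\big]
 =\rho\tr G+\sum_am_a\,\partial_a\ln Z_\pm ,
\]
where the last step follows by differentiating \eqref{eq:F}. Therefore
\begin{equation}\label{eq:gamma}
 \gamma=\frac12\sum_{a=1}^Nm_a\,\partial_a\ln\frac{Z_+(h)}{Z_-(h)}
 =\frac{1}{1-R^2}\sum_{a=1}^Nm_a\,\partial_aR,\qquad
 R=\frac{Z_+-Z_-}{Z_++Z_-}.
\end{equation}

\section{Topological phase transitions}

We use Harish-Chandra's spherical functions \cite[Ch.~IV]{Hel},
\[
 \varphi_\lambda(h)=\int_{\mathsf K}\D k\;e^{(\lambda-\varrho)\cdot H(e^{\hat h}k)},
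 \qquad\varrho=\beta\,(N-1,\dots,1,0),
\]
where $H$ is the Iwasawa projection. They are invariant under the Weyl group acting on
$\lambda$ or on $h$. Here this group consists of the permutations combined with
\emph{even} numbers of sign changes. A bar will denote the change of sign of the last
coordinate. Since $\ln J(T,V_+)=\sum_aH_a(T)$, the definition \eqref{eq:Z} reads
\begin{equation}\label{eq:lambda}
 Z_+=\varphi_\lambda(h),\qquad Z_-=\varphi_\lambda(\bar h)=\varphi_{\bar\lambda}(h),
 \qquad\lambda_n=\mu+\frac\beta2(N+1-2n).
\end{equation}
If one $\lambda_n$ vanishes, then $\lambda$ and $\bar\lambda$ are Weyl conjugate, so that
$Z_+\equiv Z_-$ and $\gamma=0$. The harder fact is that these zeros are simple and that
there are no others.

\begin{theorem}\label{th:main}
Let $\beta\in\{1,2\}$ and $N\geq1$, and let $(g_a,m_a,h_a)$ be admissible. For every real
$\mu$, the exponent $\gamma$ of the model \eqref{eq:X} is given by \eqref{eq:gamma}, and
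\begin{equation}\label{eq:main}
 \gamma=\mathcal{A}(\mu)\,\prod_{n=1}^N\Big[\mu+\frac\beta2(N+1-2n)\Big],
\end{equation}
where $\mathcal{A}$ is real analytic and strictly positive. The wire has exactly $N$
critical points, $\mu_n=\frac\beta2(2n-N-1)$. At each of them the $\mathbb{Z}_2$ index
changes and $\xi$ diverges as $|\mu-\mu_n|^{-1}$.
\end{theorem}

The proof is in part~A. We show by a maximum principle that $R/\prod_n\lambda_n$ is
nondecreasing in each $h_a$ and has no critical point.

In class DIII the answer is elementary. For a complex group, $\varphi_\lambda(h)$ is
proportional to $\sum_w\det(w)\,e^{w\lambda\cdot h}$, divided by
$\prod_{\alpha>0}(\alpha\cdot\lambda)\sinh(\alpha\cdot h)$ \cite[Ch.~IV, \S5]{Hel}. The sum
over the Weyl group equals $2^{N-1}(\det[\cosh\lambda_nh_a]+\det[\sinh\lambda_nh_a])$.
Hence
\begin{equation}\label{eq:DIII}
 R=\frac{\det[\sinh\lambda_nh_a]}{\det[\cosh\lambda_nh_a]}\qquad(\beta=2),
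\end{equation}
understood as a limit when the denominator vanishes. For example, at $\mu=\frac12$ the
numbers $|\lambda_n|$ are $\frac12,\frac32,\dots,N-\frac12$, and row operations give
$|R|=\prod_a\tanh(h_a/2)$. If the $h_a$ stay bounded, this is exponentially small in $N$.

\section{Phase diagram of the isotropic class D wire}

Theorem~\ref{th:main} applies to \eqref{eq:iso} when $p<g$. For $p>g$ the number $m$ in
\eqref{eq:dict} is imaginary, but the product
\[
 \Pi=\prod_{n=1}^N\Big[m_0+\frac{N+1-2n}2\sqrt{(g-p)(g+q)}\,\Big]
\]
remains real. Put $z=(p-g)/(p+q)<1$ and $w=m_0^2/[(p+q)(g+q)]$. For $d=0,1$ define
\begin{equation}\label{eq:Fd}
 \mathcal{F}_d=\sum_{\kappa}\frac1{H_\kappa^2}\prod_{(i,j)\in\kappa}
 \frac{N-1+j-i}{N-1+d+j-i}\,\Big[w+z\,(\rho+d+j-i)^2\Big].
\end{equation}
The sum runs over partitions with at most $N-1$ parts, and $H_\kappa$ is the product of
the hook lengths. This hypergeometric series converges for $|z|<1$ and all $w$.

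\begin{theorem}\label{th:iso}
For the wire \eqref{eq:iso} with $N\geq2$, one has $\sign\gamma=\sign\Pi$ for all values
of the parameters. When $|z|<1$, which includes all $p\geq g$,
\begin{equation}\label{eq:hyp}
 \gamma=\frac{\Pi}{(N-1)!\,(p+q)^{N-1}}\;\frac{\mathcal{F}_1}{\mathcal{F}_0}.
\end{equation}
\end{theorem}

This is proved in part~B. There are three regimes.
\begin{itemize}
\item For $p<g$ there are $N$ transitions, at
$m_0=\frac12(2n-N-1)\sqrt{(g-p)(g+q)}$.
\item At $p=g$ they all merge at $m_0=0$, and $\xi\propto|m_0|^{-N}$ as $m_0\to0$. The
DMPK model of \cite{BFGM} is the point $p=g$, $m_0=0$. It is thus an $N$-fold
multicritical point, in agreement with the role of the $N$-th cumulant in \cite{GRV}.
\item For $p>g$ there is no transition if $N$ is even, and a single one, at $m_0=0$, if
$N$ is odd.
\end{itemize}
The first regime resembles the equally spaced fields which quench tunnelling in a biaxial
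spin \cite{Garg}.

\section{Thick wires}

In the isotropic chiral wire the Lyapunov exponents are $g\lambda_n$ \cite{BMSA}. Between
two transitions $\xi$ is then of order $1/g$, which is $N$ mean free paths. Class D
behaves very differently. Consider \eqref{eq:iso} with $p<g$, use the parameters
\eqref{eq:dict}, and let $|\mu|<\rho=(N-1)/2$. This is the range between the first and
the last transition. Set
\[
 \varsigma=\sin\pi(\mu-\rho),\qquad
 \omega(v)=\tanh^{\rho+\mu}(v)\,\tanh^{\rho-\mu}(h-v)\quad(0<v<h),
\]
with $\omega=0$ elsewhere. Let $K[\omega]$ be the operator on $L^2(\mathbb{R})$ with kernel
$\sqrt{\omega(v)\omega(v')}/[\pi\cosh(v-v')]$, and let
\[
 \Psi[\omega]=\ln\frac{\det(1+\varsigma K[\omega])}{\det(1-\varsigma K[\omega])}.
\]

\begin{theorem}\label{th:thick}
Under these assumptions $\gamma=\frac m2\,\partial_h\Psi[\omega]$. Moreover, as
$N\to\infty$:

(i) If $g,p,q$ and $\mu$ are fixed,
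\begin{equation}\label{eq:asym}
 \gamma=m\,\sin\Big[\pi\Big(\mu-\frac{N-1}2\Big)\Big]\sqrt{\frac N{2\pi\cosh h}}\;
 \Big(\tanh\frac h2\Big)^{N-1}\big(1+o(1)\big).
\end{equation}

(ii) If $g,p,q$ are fixed and $\mu/N\to\nu\in(-\frac12,\frac12)$, then
$\gamma=m\,\varsigma\,e^{-N(c+o(1))}$ with
\[
 c=\min_{0<v<h}\Big[\big(\tfrac12+\nu\big)\ln\coth v
 +\big(\tfrac12-\nu\big)\ln\coth(h-v)\Big]>0 .
\]

(iii) If $g$, $\mu$ and $N\bmod4$ are fixed and $N\sqrt{(p+q)/g}\to\tau\in(0,\infty)$, then
\[
 \gamma\to-\frac g2\,\tau\,\psi'(\tau),\qquad\text{where}\quad
 \psi(\tau)=\Psi\big[e^{-\tau\cosh2v}\big].
\]
\end{theorem}

The proof is in part~C. The function $\psi$ is the McCoy-Tracy-Wu solution of the
Painlev\'e~III equation $\psi''+\psi'/\tau=\frac12\sinh2\psi$, with
$\psi\sim\frac{2\varsigma}\pi K_0(\tau)$ at infinity \cite{MTW,TW}. Thus a
symmetry-breaking variance of order $g/N^2$ already changes $\xi$ by a finite factor, and
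a fixed variance (with $p<g$) makes it exponentially large. A long quasi-critical regime
in thick wires was expected on physical grounds \cite{GRV,RBA};
Eq.~\eqref{eq:asym} gives its exact extent in this model.

\section{Lyapunov spectrum of non-isotropic chiral wires}

We now set $B_\pm=0$ and $m_a=g_a$. The mass is the upper left block of \eqref{eq:X}, and
we allow any $h\in\mathbb{R}^N$ for which the $p_{ab}$ and $q_{ab}$ are admissible. Let
$\gamma_1\geq\dots\geq\gamma_N$ be the Lyapunov exponents of $\partial_xT=MT$. Let
$\phi_\lambda$ be the spherical functions of $\mathrm{GL}(N,\F)$, defined as above with
$\varrho_n=\frac\beta2(N+1-2n)$.

\begin{theorem}\label{th:chiral}
For $\beta\in\{1,2\}$ and every $N$, with
$\lambda^{(k)}=(\lambda_1,\dots,\lambda_k,-\lambda_{k+1},\dots,-\lambda_N)$,
\begin{equation}\label{eq:chiral}
 \gamma_n=\frac12\sum_ag_a\,\partial_a\ln
 \frac{\phi_{\lambda^{(n)}}(h)}{\phi_{\lambda^{(n-1)}}(h)}.
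\end{equation}
In particular $\gamma_n=0$ when $\lambda_n=0$.
\end{theorem}

See part~D. The choice $e^{h_a}=g_a$ is the model of \cite{GT}, where the exponents were
computed for $N=2$ and their vanishing was observed numerically for larger $N$.
The choice $e^{2h_a}=g_a$ solves the two-matrix disorder proposed at the end of
\cite{GT}, with weight
$\exp[-\frac12\int\D x\tr A_1^{-1}\tilde M^\dagger A_2^{-1}\tilde M]$, provided that
$\tilde M=M-\mu A_2A_1$ is not constrained to be Hermitian. Indeed a constant similarity
of $M$ turns both positive matrices $A_1$ and $A_2$ into $G^{1/2}$, where the $g_a$ are
the eigenvalues of $A_2A_1$. Then $p_{ab}=q_{ab}=\sqrt{g_ag_b}$, as in example~(b).

\section{Conclusion}

The smallest Lyapunov exponent of a class D or DIII wire is half the difference of two
growth rates, one for each component of $\Lag$. For the variances \eqref{eq:pq}, both are
equilibrium averages. This has given the localisation length and the complete list of
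transitions for every $N$.

All our results concern zero energy. The equal spacing of the transitions relies on
\eqref{eq:pq}, and we do not claim it for other disorders.
Theorems~\ref{th:iso} and \ref{th:thick} are restricted to class D. The density of states
of the model at finite energy remains to be determined, and so does the Lyapunov spectrum
for a Hermitian mass with two-matrix disorder.

\newpage
\begin{center}{\bf\large Supplementary material}\end{center}

\noindent Throughout, $s=\mu-\rho$.

\section{A. Proof of Theorem~\ref{th:main}}

The function $R$ is analytic, symmetric in the $h_a$ and odd in each of them, and
$|R|<1$. It vanishes identically when some $\lambda_n=0$. Hence
$\tilde R=R/\prod_n\lambda_n$ is analytic in $(\mu,h)$. By \eqref{eq:gamma} it suffices
to prove that, for every $\mu$,
\begin{equation}\label{eq:goal}
 \partial_a\tilde R\geq0\ \text{ for all }a,\quad\text{and}\quad\nabla\tilde R\neq0,
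 \qquad\text{on }(0,\infty)^N .
\end{equation}

Note first that $\tilde R$ is never constant in $h$. The coefficient of $h_1\cdots h_N$ in
$R$ is the same as in $Z_+$. By \eqref{eq:Z} it is a polynomial in $\mu$ of degree at most
$N$, so it equals $c_N\prod_n\lambda_n$. For $\beta=1$,
$c_N=\int_{\mathrm{SO}(N)}\prod_ar_{aa}=1/N!$, because the $N!$ terms of $\det r=1$ have the
same mean. For $\beta=2$, expanding \eqref{eq:DIII} gives $c_N=1/(2N-1)!!$.

\subsection{A.1. One differential equation for each channel}

Define
\[
 \mathcal{D}_a=\partial_a^2+\frac\beta2\sum_{b\neq a}
 \big[\coth(h_a-h_b)(\partial_a-\partial_b)+\coth(h_a+h_b)(\partial_a+\partial_b)\big].
\]
We claim that $\mathcal{D}_aZ_\pm=(\mu^2-\rho^2)Z_\pm$ for each $a$. Systems of this kind
are classical for hypergeometric functions of matrix argument \cite{Mui}. Here is a direct
proof.

Take the orthonormal basis $(Y_k)$ of the Hermitian part of $\mathfrak{g}$ made of the
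diagonal elements $\hat e_b$ and of $\beta$ elements for each root $h_b\mp h_c$, $b<c$. Let
$E$ be the projector on the coordinates $\pm a$. Then $\frac12\{E,Y_k\}=c_kY_k$, where
$c_k=1$ for $\hat e_a$, $c_k=\frac12$ for the roots which involve $a$, and $c_k=0$
otherwise. The function $Z(T)=\int_{\Lag_\pm}\D V\,J(T,V)^s$ is bi-invariant under
$\mathsf{K}$. Second order perturbation theory for singular values gives
$\partial_t^2Z(e^{tY_k}e^{\hat h})|_0=\coth(h_b\mp h_c)(\partial_b\mp\partial_c)Z$ for a
root element. Thus $\mathcal{D}_aZ=\sum_kc_k\,\partial_t^2Z(e^{tY_k}e^{\hat h})|_0$.

On the other hand, with $S=S_{TV}$ and Hermitian $Y$,
\[
 \partial_t^2J(e^{tY}T,V)^s\big|_0
 =J(T,V)^s\big[s^2\ip YS^2+s\ip Y{Y-SYS}\big].
\]
First, $\sum_kc_k\ip{Y_k}S^2=\frac12\tr(ES^2)=1$. Next, $Y\mapsto\frac12(Y-SYS)$ is the
orthogonal projection on the Hermitian elements which anticommute with $S$. An
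orthonormal basis $(Y'_l)$ of these satisfies $\sum_lY_l'^2=\rho\,\mathbf{1}$: this is
immediate for $S=\sigma_3$, and the general case follows by unitary conjugation. So
$\sum_kc_k\ip{Y_k}{Y_k-SY_kS}=\sum_l\tr(EY_l'^2)=2\rho$. The claim follows, since
$s^2+2\rho s=\mu^2-\rho^2$.

Consequently $R$, and also $\tilde R$, obeys
\begin{equation}\label{eq:hua}
 \mathcal{D}_aR+2\,\partial_a\ln(Z_++Z_-)\;\partial_aR=0,\qquad a=1,\dots,N.
\end{equation}

\subsection{A.2. Leading Taylor terms are harmonic}

Extend $R$ to Hermitian $N\times N$ matrices $A$ over $\F$, as a function of their
eigenvalues. This extension is analytic, because it amounts to replacing $\hat h$ by
$\diag(A,-A^T)$ in \eqref{eq:Z}. On such functions the flat Laplacian is
$\Delta=\sum_a\partial_a^2+\beta\sum_{a<b}(\partial_a-\partial_b)/(h_a-h_b)$. Sum
\eqref{eq:hua} over $a$, and use that $\coth u-1/u$ is bounded. This gives
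$|\Delta R|\leq C|\nabla R|$ near any positive definite $A$.

Call \emph{leading term} at $A$ the nonzero homogeneous polynomial $P$, of degree
$d\geq1$, such that $R(A+U)-R(A)=P(U)+O(|U|^{d+1})$. Then $\Delta P=O(|U|^{d-1})$, while
$\Delta P$ is homogeneous of degree $d-2$. So $P$ is harmonic. The same holds for
$\tilde R$. We shall use two facts about a nonzero harmonic homogeneous polynomial $P$.
\begin{itemize}
\item[(H1)] If $d\geq1$, it takes both signs, by the mean value property.
\item[(H2)] If $d\geq2$, it is not nondecreasing for the order of Hermitian matrices.
Otherwise its derivatives in positive directions would be nonnegative, hence zero by
(H1), and these directions span the space.
\end{itemize}

\subsection{A.3. Behaviour at infinity}

In this subsection and the next we assume $2\mu/\beta\notin\mathbb{Z}$. The numbers
$|\lambda_n|$ can then be ordered as $\ell_1>\dots>\ell_N>0$. By Weyl invariance,
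\[
 R_\ell(h):=\frac{\varphi_\ell(h)-\varphi_\ell(\bar h)}{\varphi_\ell(h)+\varphi_\ell(\bar h)}
 =\sign\Big(\prod_n\lambda_n\Big)\,R(h).
\]
The largest $|\lambda_n|$ lies at an end of the arithmetic progression $(\lambda_n)$.
Hence $\ell'=(\ell_{k+1},\dots,\ell_N)$ comes from the same problem with $N-k$ channels,
and with $\mu$ shifted by a multiple of $\beta/2$.

\emph{Claim.} $R_\ell$ extends continuously to $[0,\infty]^N$, with
\begin{equation}\label{eq:bdry}
 R_\ell(\infty,\dots,\infty,h_{k+1},\dots,h_N)=R_{\ell'}(h_{k+1},\dots,h_N),
 \qquad R_\ell(\infty,\dots,\infty)=1.
\end{equation}

For $N=1$, $R_\ell=\tanh\ell h$. For $N\geq2$ we follow the standard treatment of the
$c$-function \cite[Ch.~IV, \S6]{Hel}. One has
$\varphi_\ell(h)=e^{(\ell-\varrho)\cdot h}\Phi(h)$, with
\[
 \Phi(h)=\int_{\bar{\mathsf N}}\D n\;
 e^{(\ell-\varrho)\cdot H(n^h)-(\ell+\varrho)\cdot H(n)},\qquad
 n^h=e^{\hat h}ne^{-\hat h},
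\]
where $\bar{\mathsf N}$ is the unipotent group of the negative roots. For $h$ in the closed
Weyl chamber and any dominant $\eta$, one has $0\leq\eta\cdot H(n^h)\leq\eta\cdot H(n)$.
Choose $\delta\in(0,1)$ such that $\ell-\delta\varrho$ is dominant. The integrand is then at
most $e^{-(1+\delta)\varrho\cdot H(n)}$, which is integrable. Now $n^h$ is a polynomial in
the numbers $e^{-\alpha\cdot h}\in[0,1]$, where $\alpha$ runs over the simple roots. So
$\Phi$ is a continuous positive function of these numbers on $[0,1]^N$.

Let $h_1\geq\dots\geq h_N\geq0$. Both $h$ and $\bar h$ lie in the closed chamber, and
\[
 \varphi_\ell(h)/\varphi_\ell(\bar h)=e^{2\ell_Nh_N}\,\Phi(h)/\Phi(\bar h).
\]
If $h_N\to\infty$, this gives $R_\ell\to1$. Suppose instead that $h_1,\dots,h_k\to\infty$
and that the other coordinates converge. Along a subsequence, all the
$e^{-\alpha\cdot h}$ converge. Write $n=uv$, with $v$ in the Levi subgroup of type
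$\mathrm{GL}_k\times\mathrm{SO}_{2(N-k)}$ and $u$ in the complementary normal subgroup of
$\bar{\mathsf N}$. Then $u^h\to\mathbf{1}$. Also $H(uv)=H(k_v^{-1}uk_v)+H(v)$, where $k_v$ is
the compact Iwasawa factor of $v$, and conjugation by $k_v$ preserves $\D u$. In the
limit, the integral over $u$ is therefore a constant. The integral over $v$ is the product
of a $\mathrm{GL}_k$ factor, which is the same for $h$ and $\bar h$, and of the function
$\Phi$ associated with $\ell'$. This proves the claim.

\subsection{A.4. Maximum principle}

We prove by induction on $N$ that $R_\ell$ is nonnegative and nondecreasing in each
variable on $[0,\infty]^N$. The case $N=1$ is clear. We drop the index $\ell$.

\smallskip\noindent$\bullet$ \textit{Positivity.}
If a coordinate vanishes then $R=0$. If a coordinate is infinite then $R\geq0$, by
\eqref{eq:bdry} and induction. A negative minimum would thus be attained in
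$(0,\infty)^N$, which contradicts (H1).

\smallskip\noindent$\bullet$ \textit{Monotonicity.}
We double the variables, as in comparison principles for viscosity solutions \cite{CIL}.
Suppose that $R(h)-R(h')$ has a positive maximum over the compact set
$\{h_b\leq h'_b\text{ for all }b\}$. Take a maximising pair. By symmetry we may assume
that both vectors are in decreasing order. Positivity gives $h_N>0$, induction gives
$h_1<\infty$, and $R\leq1$ gives $h'_N<\infty$. Let $k<N$ be the number of infinite
entries of $h'$.

For small Hermitian $U$, with lower right corner $U_*$ of size $N-k$, put
\[
 f(U)=R(\diag h+U)-R(h),\qquad
 f'(U)=R_{\ell'}\big(\diag(h'_{k+1},\dots,h'_N)+U_*\big)-R(h').
\]
Maximality, together with the eigenvalue inequalities of Cauchy and Weyl, gives
\begin{equation}\label{eq:order}
 f(U)\leq f'(U')\qquad\text{for small }U\leq U'.
\end{equation}
It follows that $f$ and $f'$ have the same derivative $R_b$ along the $b$-th diagonal
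entry, and that $R_b\geq0$. Moreover $R_b=0$ if $h_b<h'_b$, since $h_b$ can then move
freely. Let $I=\{b:R_b>0\}$. We show that $I$ is empty.

Let $a$ be the first index with $h_a<h'_a$, so that $R_a=0$. For $b\in I$ we have
$h_b=h'_b$. By the symmetry of $R$, this number differs from $h_a$ and from $h'_a$. As both
vectors are ordered, it lies outside $[h_a,h'_a]$. At the point $h$, the $a$-th equation
\eqref{eq:hua} becomes
\begin{equation}\label{eq:contact}
 \partial_a^2R+\frac\beta4\sum_{b\neq a:\;h_b=h_a}(\partial_a-\partial_b)^2R
 =\frac\beta2\sum_{b\in I}\chi(h_a,h_b)\,R_b,\qquad
 \chi(u,v)=\frac{2\sinh2v}{\cosh2u-\cosh2v}.
\end{equation}
Moving $h$ along $e_a$ or $e_a-e_b$ respects the constraint, and the first derivatives
in the directions which occur in \eqref{eq:contact} vanish. So the left-hand side is
nonpositive, and $\sum_I\chi(h_a,h_b)R_b\leq0$.

If $k=0$, the same argument at $h'$, with the directions $e_a$ and $e_b-e_a$, gives
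$\sum_I\chi(h'_a,h_b)R_b\geq0$. If $k\geq1$, then $a=1$ and $h'_a=\infty$, and this
inequality holds trivially with $\chi(\infty,v)=0$. But $\chi(u,v)$ is strictly decreasing
in $u$ on $(0,v)$ and on $(v,\infty]$. Hence $\chi(h_a,h_b)>\chi(h'_a,h_b)$ for all
$b\in I$, and the two inequalities force $I=\emptyset$.

The leading term $P$ of $f$ therefore has degree at least two. Let $P'$ be the leading
term of $f'$. Both are harmonic in $U$. If $P\neq P'$, the lowest order term of $f'-f$
would be a nonzero harmonic polynomial, and it would be nonnegative by \eqref{eq:order}.
This contradicts (H1), so $P=P'$. Rescaling \eqref{eq:order} now gives $P(U)\leq P(U')$
for $U\leq U'$. This contradicts (H2), and the induction is complete.

\smallskip\noindent$\bullet$ \textit{End of the proof.}
We have shown that $\partial_a\tilde R\geq0$ when $2\mu/\beta\notin\mathbb{Z}$. By continuity
this holds for all $\mu$. By Weyl's inequalities, $\tilde R$ is then nondecreasing on
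positive definite matrices, and so are its leading terms. By (H2) these have degree one,
i.e.\ $\nabla\tilde R\neq0$. This proves \eqref{eq:goal}. \qed

\section{B. Proof of Theorem~\ref{th:iso}}

Let first $p<g$, and put $t=\tanh h$ and $n=N-1$. Differentiating \eqref{eq:Z} with respect
to $h''$ at $h''=0$, we obtain
\[
 \gamma=\frac m2\,(s+n)\big(\langle\tr r\rangle_+-\langle\tr r\rangle_-\big),
\]
where $\langle\cdot\rangle_\pm$ is the average over $\det r=\pm1$ with weight
$\det(1+tr)^s$.

\subsection{B.1. Reduction to a unitary integral}

Let $\Phi_n$ be the monic orthogonal polynomial of degree $n$ for the weight
$|1+t\zeta|^{2s}$ on $|\zeta|=1$. We use the following form of Szeg\H{o}'s relation
between the circle and the interval \cite{Sze}:
\begin{equation}\label{eq:para}
 \langle\det(\zeta-r)\rangle_\pm=\zeta\,\Phi_n(\zeta)\pm(-1)^N\zeta^n\Phi_n(1/\zeta).
\end{equation}
Both sides are monic and have the same constant term. It thus suffices to check that both
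are orthogonal to $\mathcal{P}=\mathrm{span}(\zeta,\dots,\zeta^{N-1})$. This is clear for
the right-hand side.

For the left-hand side, let $b(\zeta)\in\{1,\zeta\pm1,\zeta^2-1\}$ collect the eigenvalues
forced by $N$ and $\det r$, and let $2l=N-\deg b$. By the formulae of Weyl and Heine, the
average is $b(\zeta)\zeta^lP_l(\zeta+1/\zeta)$, where $P_l$ is the monic orthogonal
polynomial for the weight $|b|^2|1+t\zeta|^{2s}$. It is therefore orthogonal to all
$b(\zeta)\zeta^lQ(\zeta+1/\zeta)$ with $\deg Q<l$. These are exactly the elements of
$\mathcal{P}$ which have its parity under $f\mapsto\zeta^Nf(1/\zeta)$. The elements of
opposite parity are orthogonal to it by symmetry. This proves \eqref{eq:para}.

The coefficient of $\zeta^{N-1}$ gives
$\langle\tr r\rangle_+-\langle\tr r\rangle_-=2(-1)^n\Phi_n(0)$. By Heine's formula on the
circle,
\begin{equation}\label{eq:unitary}
 \gamma=m\,(s+n)\;
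 \frac{\int_{\mathrm{U}(n)}\D U\,\det U\;|\det(1+tU)|^{2s}}
      {\int_{\mathrm{U}(n)}\D U\,|\det(1+tU)|^{2s}} .
\end{equation}

\subsection{B.2. Hypergeometric series}

Let $(a)_\kappa=\prod_{(i,j)\in\kappa}(a+j-i)$ and
\[
 {}_2F_1(a,b;c;y)=\sum_\kappa
 \frac{(a)_\kappa(b)_\kappa(n)_\kappa}{(c)_\kappa H_\kappa^2}\,y^{|\kappa|},
\]
the sum being over partitions with at most $n$ parts. This is the Gauss function of the
complex matrix argument $y\mathbf{1}_n$. It satisfies Pfaff's relation
${}_2F_1(a,b;c;y)=(1-y)^{-nb}\,{}_2F_1(c-a,b;c;\frac y{y-1})$ \cite[Ch.~13]{For}.

In \eqref{eq:unitary}, insert the Schur expansion
$\det(1+tU)^s=\sum_\kappa(-s)_\kappa(-t)^{|\kappa|}s_\kappa(U)/H_\kappa$. Use the
orthonormality of the $s_\kappa$, the relation $\det U\,s_\kappa=s_{\kappa+1^n}$, and
$H_{\kappa+1^n}=n!\,H_\kappa\,(n+1)_\kappa/(n)_\kappa$. The result is
\[
 \gamma=\frac{m\,t^n}{n!}\prod_{j=0}^n(s+j)\;
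 \frac{{}_2F_1(-s,1-s;n+1;t^2)}{{}_2F_1(-s,-s;n;t^2)} .
\]
By \eqref{eq:dict}, $t^2/(t^2-1)=z$, $t/(1-t^2)=m/(p+q)$ and $-z\mu^2=w$. Thus
$\mathcal{F}_d={}_2F_1(\rho+d+\mu,\rho+d-\mu;n+d;z)$. Pfaff's relation now gives
\eqref{eq:hyp} for $p<g$ and $|z|<1$.

\subsection{B.3. Continuation to $p\geq g$}

For $p>0$ the generator is elliptic on the compact connected manifolds $\Lag_\pm$, and it
is affine in $p$. Its eigenvalue $0$ is simple and isolated. By analytic perturbation
theory, the smooth stationary density is real analytic in $p$. By \eqref{eq:Gam},
$\Gamma_\pm$ is the stationary average of
$\ip{\E X}{S_V}+\frac12\sum_kX_k\ip{X_k}{S_V}$, which is affine in $p$. So $\gamma$ is real
analytic in $p>0$.

For $p\geq g$ we have $0\leq z<1$. Every term of \eqref{eq:Fd} is then nonnegative, so that
$\mathcal{F}_d\geq1$. Therefore \eqref{eq:hyp} extends to all $p\geq g$, and gives
$\sign\gamma=\sign\Pi$ there. For $p<g$ the sign is given by Theorem~\ref{th:main}. \qed

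\section{C. Proof of Theorem~\ref{th:thick}}

We use the identities of Basor and Ehrhardt \cite{BE}; see also
\cite[Lemma~1.1 and Proposition~1.2]{CJ}. Once the fixed eigenvalues $\pm1$ are included,
their four cases take a single form. Let $f$ be analytic and nonzero on the closed unit
disc, with $f(0)=1$. Let $c_j$ be the Fourier coefficients of $f(-1/\zeta)/f(-\zeta)$. Then,
for the Haar probability measure on each component of $\mathrm{O}(N)$,
\[
 \int_{\det r=\pm1}\D r\,\det f(r)=C_f\,\det\big(\mathbf{1}\pm(c_{N+j+k})_{j,k\geq0}\big),
\]
where $C_f\neq0$ does not depend on the sign.

Take $f=(1+t\zeta)^s$, with $t=\tanh h$ and $-(N-1)<s<0$. For $j\geq N$, wrap the contour
which defines $c_j$ around the cut $[1/t,\infty)$, and set $\zeta=1/y$:
\[
 c_j=\frac{\sin\pi s}\pi\int_0^t\D y\;y^{j-1+s}\Big(\frac{t-y}{1-ty}\Big)^{-s}.
\]
With $y=\tanh v$ this becomes
\[
 c_{N+j+k}=\frac\varsigma\pi\int_0^h\D v\;\omega(v)\,
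 \frac{\tanh^jv}{\cosh v}\,\frac{\tanh^kv}{\cosh v}.
\]
Since $\sum_j\tanh^jv\,\tanh^jv'=\cosh v\cosh v'/\cosh(v-v')$, this Hankel matrix has the
same nonzero eigenvalues as $\varsigma K[\omega]$. Thus $\ln(Z_+/Z_-)=\Psi[\omega]$, and
\eqref{eq:gamma} gives the first assertion.

The function $1/(\pi\cosh v)$ has integral one, so
$\|K[\omega]\|\leq\|\omega\|_\infty\leq t^{N-1}<1$. Expanding the logarithms, we get
\begin{equation}\label{eq:series}
 \gamma=m\sum_{k\text{ odd}}\varsigma^kI_k,\qquad
 I_k=\int\partial_h\omega(v_1)\,\omega(v_2)\cdots\omega(v_k)
 \prod_{i=1}^k\frac{\D v_i}{\pi\cosh(v_i-v_{i+1})},
\end{equation}
with $v_{k+1}=v_1$. Here $\partial_h\omega=2(\rho-\mu)\,\omega/\sinh2(h-v)$ is nonnegative
and integrable. Bound one link by $1/\pi$ and integrate over the others. This gives
$0\leq I_k\leq\|\omega\|_\infty^{k-1}I_1$, and therefore
\[
 \gamma=m\,\varsigma\,\vartheta\;\frac{2(\rho-\mu)}\pi\int_0^h\frac{\omega(v)\,\D v}{\sinh2(h-v)},
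 \qquad1\leq\vartheta\leq\frac1{1-t^{2N-2}} .
\]
Statement (ii) follows by Laplace's method. For fixed $\mu$ the maximum is at $v=h/2$, and
\[
 \ln\big[\tanh(\tfrac h2+u)\tanh(\tfrac h2-u)\big]
 =2\ln\tanh\tfrac h2-\frac{4\cosh h}{\sinh^2h}\,u^2+O(u^4).
\]
The integral is then equivalent to $\tanh^{N-1}(h/2)\sqrt{\pi/(2N\cosh h)}$, which gives (i).

In the regime (iii), $\varsigma$ is constant, $m\to g$ and $2Ne^{-h}\to\tau$. With
$v=h/2+u$,
\[
 \omega\to e^{-\tau\cosh2u},\qquad\partial_h\omega\to\tau e^{2u}\,e^{-\tau\cosh2u}.
\]
The inequality $\tanh v\leq\exp(-2e^{-2v})$ gives $\omega\leq e^{-c\cosh2u}$ and
$\partial_h\omega\leq Ce^{2u-c\cosh2u}$ for large $N$, with $c>0$. So dominated convergence
applies to each $I_k$ and to the series \eqref{eq:series}. In the limiting integrals, the
symmetry $u_i\to-u_i$ allows us to replace $e^{2u_1}$ by $\cosh2u_1$. This turns
$\partial_h$ into $-\tau\partial_\tau$ and proves (iii). \qed

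\section{D. Proof of Theorem~\ref{th:chiral}}

We repeat the argument of the main text on the Grassmannian of $k$-planes
$V\subset\F^N$. Now $\ip XY=\operatorname{Re}\tr XY$, $\Lambda=e^{h/2}$ and
$P^\pm=\Lambda^{\mp1}P_{\Lambda^{\pm1}V}\Lambda^{\pm1}$. Since $m_a=g_a$, the computation
which led to \eqref{eq:key} gives $\Sigma P^+=GP^+$, $\Sigma P^-=P^-G$ and
$\Sigma\mathbf{1}=G$. The map $V\mapsto TV$ has Jacobian
$|\det T|^{\beta k}J(T,V)^{-\beta N}$. Consider the density
\[
 J(\Lambda,V)^{\alpha}\,J(\Lambda^{-1},V)^{\alpha'},\qquad
 \alpha=2\mu-\beta k,\qquad\alpha'=-\beta N-\alpha .
\]
The corresponding divergence is $\ip Y\Xi$, with
$\Xi=\alpha P^++\alpha'P^-+\beta k\mathbf{1}$. The matrix $\frac12\Sigma\Xi$ defines the same
tangent vector at $V$ as $\frac12(\alpha+\beta k)G=\mu G$. So the process is reversible
for this density.

As in \eqref{eq:Gam}, the stationary growth rate of $\ln J$ is $\gamma_1+\dots+\gamma_k$.
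Using $P^+P^-=P^-$, we get
\[
 \gamma_1+\dots+\gamma_k=\E\big[\mu\tr GP^+-\tfrac12\ip\Xi{GP^+}\big]
 =-\frac{\alpha'}2\,\E\tr GP^- .
\]
The analogue of \eqref{eq:Z} is
\[
 \int\D V\,J(e^{h'},V)^\alpha J(e^{-h''},V)^{\alpha'}
 =e^{\beta k\sum_ah''_a}\int\D V\,J(e^{h'+h''},V)^\alpha .
\]
The last integral is the spherical function of index $\varrho+\alpha(1^k,0^{N-k})$. This
index is a permutation of $\lambda^{(k)}+(\mu-\beta k)(1,\dots,1)$. At $h'+h''=h$ the
integral therefore equals $e^{(\mu-\beta k)\sum_ah_a}\phi_{\lambda^{(k)}}(h)$. Apply
$\sum_ag_a\,\partial/\partial h''_a$ to the logarithm of both sides at $h'=h''=h/2$. The
left-hand side gives $-\alpha'\,\E\tr GP^-$, and so
\[
 \gamma_1+\dots+\gamma_k=\frac\mu2\tr G+\frac12\sum_ag_a\,\partial_a\ln\phi_{\lambda^{(k)}}(h),
 \qquad0\leq k\leq N .
\]
Taking differences in $k$ gives \eqref{eq:chiral}. If $\lambda_n=0$, then
$\lambda^{(n)}=\lambda^{(n-1)}$ and $\gamma_n=0$. \qed

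\end{document}
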